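# Hidden Gauge Realizes Every Sign-Consistent Feature Assignment in Wide ReLU Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A wide network often needs only a few neurons to represent what it has learned, and their success is commonly attributed to lucky initial features. We prove that the initial features leave this choice almost entirely open. Consider any fixed two-layer ReLU teacher with pairwise nonparallel neurons, high-dimensional Gaussian inputs, and a polynomially wide student with random directions and a nearly constant initial output. For each teacher neuron, name a different student whose output weight has the same sign. The network can then be rescaled, without changing the function computed by any neuron, so that each named student converges exactly to its teacher and all other contributions vanish. With high probability, a single draw of the initial features admits every such assignment. The assignment is decided by neurons that are eventually pruned: they quickly fit part of the target, and the error they leave directs each named student to its feature. The result holds for gradient flow and for gradient descent with polynomially many samples and steps.

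## 1 Introduction

Training divides a wide network into components that carry useful features and components that can be removed (Frankle and Carbin, 2019). What decides which neuron receives which role?

The usual answer is luck. In several analyses, a feature goes to the neurons that happen to be best aligned with it at initialization (Tian et al., 2019; Allen-Zhu and Li, 2020; Ren et al., 2025). Wang (2026) identified a second influence. A ReLU neuron computes the same function when a positive factor is moved from its input weights to its output weight, and a choice of these factors is called a gauge. Suppose the teacher has one neuron and all students start as copies of one another, within angle $\pi/3$ of it. Wang proved that a suitable gauge makes one designated student learn the teacher while the others vanish.

That theorem shows that the gauge can break an exact tie. It does not say how much the gauge controls when there are several features and the neurons start with different chances of learning them. Wang's two-teacher experiments leave room for either answer. The designated students succeed when each starts near its own teacher, and they sometimes fail otherwise.

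Our main result is that, at polynomial width, the gauge can produce every assignment of students to teacher features that respects the signs of the output weights (Theorem 3.1). The teacher may have any fixed number of neurons, coefficients of both signs, and correlated or linearly dependent directions. The student chosen for a feature may be the eligible neuron that is worst aligned with it. Both layers are trained together on the square loss without regularization, and the assigned representation is reached at an exponential rate.

The proof uses the neurons that lose. We give a small subset of them, the *guides*, very fast coefficients and almost frozen directions. The guides remove the low-degree part of the target, which would otherwise mix the teacher features. We select them so that their fit also leaves a small repelling bump behind each chosen student. The bump pushes that student toward its assigned teacher. Once the chosen students have learned the target, the guides' coefficients decay along with all the others.

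This is a theorem about what the gauge can control. It is not a learning algorithm, since selecting the guides requires knowing the teacher to a fixed accuracy (Proposition 3.4). The conclusion extends to gradient descent on a finite sample (Theorem 3.3).

## 2 Related work

**Rescaling and specialization.** Gradient flow conserves each neuron's imbalance (Du et al., 2018), and Kunin et al. (2024) derive the coefficient and direction equations used here. Leroy et al. (2026) study how rescaling affects the geometry and speed of training. The closest work is Wang (2026). We take from it the use of opposite imbalances and the final argument, in which a Gram bound and the decay of the loss limit all later rotation. Tsikouras et al. (2026) describe how a small initialization divides a linear teacher among neurons.

**Teachers with several neurons.** The Gaussian ReLU loss can have spurious local minima (Safran and Shamir, 2018). Convergence has been proved near a solution (Zhou et al., 2021), for orthogonal teachers (Li et al., 2020), and for staged training with weight decay (Zhou and Ge, 2024). Li et al. (2026) analyze two students and two teachers from small initialization. Boursier and Flammarion (2026) show that one fast neuron learns one missing orthogonal feature when the others are already known. These works do not prescribe an arbitrary assignment from a common random initialization.

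**Hermite expansions and separated time scales.** Ge et al. (2018) decompose the loss by Hermite degree and redesign it to improve its landscape. Damian et al. (2022) remove the lowest degrees by preprocessing, and Zhou et al. (2021) use high degrees to separate teacher neurons. Ghorbani et al. (2021) show that polynomially many random features fit a low-degree polynomial. Fast output weights are studied by Marion and Berthier (2023). We draw on all of these ideas. The new step is to select random features whose span steers specified neurons to specified targets.

## 3 Theory

We first recall how the gauge sets each neuron's learning rates. We then state the assignment theorem, explain its mechanism, and extend it to finite samples.

**Notation.** Inputs are $x\sim\mathcal N(0,I_d)$, and $\phi_z(x)=[z^\top x]_+$. Norms and inner products are Euclidean for vectors and Gaussian $L^2$ for functions. We write $\hat z=z/\|z\|$ and $[m]=\{1,\dots,m\}$. The symbol $o(1)$ refers to $d\to\infty$.

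### 3.1 Coefficients, directions, and the gauge

The student and its loss are
$$
f_\Theta=\sum_{i=1}^m a_i\phi_{w_i},\qquad \mathcal L(\Theta)=\tfrac12\|R\|^2,\qquad R=f_\Theta-f_\star. \tag{1}
$$
Put $q_i=a_i\|w_i\|$, $s_i=\hat w_i$, and $\delta_i=a_i^2-\|w_i\|^2$. Neuron $i$ computes $q_i\phi_{s_i}$. If $q_i\ne0$, every real imbalance $\delta_i$ is attained by exactly one positive rescaling of that neuron. A gauge is therefore a vector $\delta\in\mathbb R^m$.

Let $\mathcal T(s)=\mathbb E[R(x)\mathbf 1_{\{s^\top x>0\}}x]$, so that $\|\mathcal T(s)\|\le\|R\|$. Gradient flow is $\dot a_i=-w_i^\top\mathcal T(s_i)$ and $\dot w_i=-a_i\mathcal T(s_i)$. With $\mu_i=a_i^2+\|w_i\|^2=\sqrt{\delta_i^2+4q_i^2}$, the chain rule gives
$$
\dot q_i=-\mu_i\langle R,\phi_{s_i}\rangle,\qquad
\dot s_i=-\frac{q_i}{\|w_i\|^2}(I-s_is_i^\top)\mathcal T(s_i),\qquad \dot\delta_i=0. \tag{2}
$$
A large positive imbalance accelerates both the coefficient and the direction. A large negative imbalance accelerates the coefficient and nearly freezes the direction.

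### 3.2 Feature assignment among random neurons

Fix $k\ge1$, $0\le\rho<1$, and $B\ge1$. The teacher is any deterministic network
$$
f_\star=\sum_{j=1}^k b_j\phi_{u_j},\qquad \|u_j\|=1,\qquad |u_i^\top u_j|\le\rho\ \ (i\ne j),\qquad B^{-1}\le|b_j|\le B. \tag{3}
$$
Choose an even integer $L\ge4$ and an angle $\theta$ such that
$$
0<\theta\le L^{-4},\qquad 9k^2B^2(\rho+6\theta)^{L-2}\le\theta L^{-4}. \tag{4}
$$
This is always possible with $\theta=L^{-4}$ and $L=O\big(\frac1{1-\rho}\log\frac{2kB}{1-\rho}\big)$. For orthogonal teachers, one can take $L=4$ and $\theta$ small.

The initial directions $s_i(0)$ are independent and uniform on the sphere. Write $f_0=\sum_iq_i(0)\phi_{s_i(0)}$. The initial coefficients are *admissible* if they are nonzero and
$$
\|f_0\|\le1,\qquad \operatorname{Var}f_0(x)\le\varepsilon_0^2, \tag{5}
$$
where $\varepsilon_0$ is the constant in the theorem. With probability $1-o(1)$, this covers $q_i(0)=1/m$. It also covers nonzero centered coefficients, independent of one another and of the directions, with $\sum_i\mathbb E q_i(0)^2=o(1)$. This includes mean-field initialization and all smaller scales.

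An *assignment* is an injection $\pi:[k]\to[m]$. It is *sign-consistent* if $q_{\pi(j)}(0)b_j>0$ for all $j$. We call the neurons $\pi(j)$ the winners, and the index $h$ always ranges over the other neurons. Given a set $\mathcal G$ of guides among these, we use the gauge
$$
\delta_{\pi(j)}=\Lambda^3,\qquad \delta_h=-\Lambda^5\quad(h\in\mathcal G),\qquad \delta_h=-\Lambda\quad(h\notin\mathcal G). \tag{6}
$$
The distance from the assigned representation is
$$
\mathcal D(\Theta)=\Big(\sum_j\|q_{\pi(j)}s_{\pi(j)}-b_ju_j\|^2+\sum_hq_h^2\Big)^{1/2}. \tag{7}
$$

**Theorem 3.1.** *Fix $M\ge L+1$. There are $\varepsilon_0,c,C>0$, depending only on $k,\rho,B,L,\theta,M$, such that for every teacher (3) and every width $d^{L+1}\le m\le d^M$, the following holds with probability $1-o(1)$ over the initial directions.*

*For all admissible coefficients and every sign-consistent assignment $\pi$, there is a set $\mathcal G$ of at most $Cd^{L+1/4}$ guides with this property. For every*
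$$
\Lambda\ge m\big/\min_j|q_{\pi(j)}(0)|,
$$
*gradient flow in the gauge (6) exists for all time, preserves the winners' signs, and satisfies $\mathcal D(\Theta(t))\le Ce^{-c\Lambda t}$. In particular,*
$$
s_{\pi(j)}(t)\to u_j,\qquad q_{\pi(j)}(t)\to b_j,\qquad q_h(t)\to0\quad\text{for every other neuron }h.
$$

The same random event covers all assignments, so $\pi$ can be chosen after inspecting the initialization.

**Corollary 3.2.** *Suppose also that all $b_j>0$ and all $q_i(0)=1/m$, and take $\Lambda=m^2$. With probability $1-o(1)$, each of the $m(m-1)\cdots(m-k+1)$ assignments is reached by gradient flow in some gauge. Two assignments with the same set of winners are reached from parameters that differ only in the scales of an $O(d^{-3/4})$ fraction of the neurons, all of which are pruned.*

Consequently, no score that is invariant under rescaling can predict the surviving neurons across gauges. Such scores include the initial coefficient, the overlap with the teacher, and the connection sensitivity of Lee et al. (2019).

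The sign condition is needed for convergence at this speed. An output weight can change sign only if $\delta_i<0$, and then (2) gives $\|\dot s_i\|\le\|R(0)\|$. We do not know whether slower trajectories realize the remaining assignments.

#### 3.2.1 Why pruned neurons decide the assignment

The gauge (6) creates three time scales. The guides act first and project the residual away from the span $V$ of their features. The winners move next. The remaining neurons release their initial contributions last.

The winners' initial directions are close to orthonormal vectors $e_1,\dots,e_k$ that are orthogonal to the teacher directions. Tilt each one slightly away from its assigned teacher:
$$
y_j=\cos\theta\,e_j-\sin\theta\,u_j,\qquad U=\operatorname{span}\{u_1,\dots,u_k,e_1,\dots,e_k\}. \tag{8}
$$
Every other neuron has a projection onto $U$ of length about $d^{-1/2}$. Most guides are chosen so that this short projection lies near one of the lines $\mathbb Ry_j$. For features with directions in $U$, the span $V$ then captures all Hermite degrees below $L$. In degree $L$ it captures only the $k$ ridge polynomials along the $y_j$, and in higher degrees it captures almost nothing (Lemma A.3).

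While the winners are small, the correlation between the unexplained target and a feature $\phi_s$ is therefore close to
$$
\Phi(s)=\sum_i b_i\,g(u_i^\top s)-c_L\sum_i\beta_i(y_i^\top s)^L. \tag{9}
$$
Here $g$ is the part of the ReLU kernel of degree at least $L$, $c_L>0$ is its first coefficient, and $\beta_i$ has the sign of $b_i$. The first sum has zero gradient at $e_j$. The second repels winner $j$ from $y_j$, which moves it toward $u_j$. This push does not shrink with $d$, so it overrides the random initial overlaps.

Along the resulting path, the attraction of any other teacher is smaller by a factor of about $\rho^{L-1}$. Each winner thus reaches a narrow cone around its own teacher and grows there (Proposition B.3). Finally, a single high Hermite degree separates all neurons in the network. This gives a Gram bound independent of $d$, which forces every other coefficient to zero.

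### 3.3 Finite samples, discrete steps, and robustness

Draw $N$ independent Gaussian inputs with labels $f_\star(x)$. Full-batch gradient descent with step $\eta$ uses the gradient of Section 3.1 with $\mathcal T$ replaced by its sample average. The same sample is used at every step.

**Theorem 3.3.** *In the setting of Theorem 3.1, the following holds with probability $1-o(1)$ over the directions and the sample. For all coefficients, assignments, and gauges in that theorem with $N\ge\Lambda^{34}$, and all $0<\eta\le\Lambda^{-28}$, gradient descent preserves the winners' signs and satisfies*
$$
\mathcal D(\Theta_n)\le Ce^{-c\Lambda\eta n}\qquad(n\ge0).
$$
*The same bound holds for gradient descent on the population loss.*

When $|q_i(0)|=1/m$, we can take $\Lambda=m^2$. The width, weights, and sample size are then polynomial in $d$, and accuracy $\epsilon$ takes $\operatorname{poly}(d)\log(1/\epsilon)$ steps. We have not tried to make the exponents small.

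The gauge does not need to encode the exact teacher.

**Proposition 3.4.** *Let $f^\circ=\sum_jb_j^\circ\phi_{u_j^\circ}$ be another deterministic network satisfying (3), with $b_j^\circ b_j>0$ and $\sum_j\|b_j^\circ u_j^\circ-b_ju_j\|\le\varepsilon_0$. Theorems 3.1 and 3.3 remain true for $f_\star$ when the guides are selected using $f^\circ$.*

## 4 Conclusion

In a polynomially wide ReLU network with Gaussian inputs, the same initial features can lead to every sign-consistent assignment of neurons to teacher features. The gauge selects among these outcomes, and the scales that decide the matching belong to neurons absent from the final predictor. Our proof treats a fixed number of teacher neurons in high dimension and uses large imbalances. It remains open how much control survives at small width, at moderate imbalance, or without information about the teacher.

# Appendices

Appendix A proves the kernel estimates and selects the guides. Appendix B analyzes the winners' limiting dynamics. Appendix C transfers that analysis to gradient flow and gradient descent.

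Constants $c,C>0$ may change between lines and depend only on $k,\rho,B,L,\theta,M$. The dimension $d$ is large in terms of these parameters. We put $\bar\rho=\rho+6\theta<1$ and $\sigma_j=\operatorname{sign}b_j$. Winner $j$ is described by $z_j=\sigma_ja_{\pi(j)}w_{\pi(j)}$, with target $z_j^\star=|b_j|u_j$. While it keeps its sign, it computes $\sigma_j\phi_{z_j}$. We often use $\|\phi_z-\phi_{z'}\|\le\|z-z'\|$.

## A Kernel estimates and the choice of guides

### A.1 Hermite expansion of the ReLU kernel

Let $H_\ell$ be the orthonormal Hermite polynomials. Write $[t]_+=\sum_\ell\hat c_\ell H_\ell(t)$ and $c_\ell=\hat c_\ell^{\,2}$. For unit vectors, $H_\ell(s^\top x)$ is orthogonal to all polynomials of lower degree, and $\langle H_\ell(s^\top x),H_\ell(v^\top x)\rangle=(s^\top v)^\ell$. Thus $\langle\phi_s,\phi_v\rangle=\kappa(s^\top v)$, where (Cho and Saul, 2009)
$$
\kappa(t)=\sum_\ell c_\ell t^\ell=\frac{\sqrt{1-t^2}+(\pi-\arccos t)t}{2\pi},\qquad \kappa''(t)=\frac1{2\pi\sqrt{1-t^2}}.
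$$
In particular, $\kappa(1)=\kappa'(1)=1/2$. Expanding $\kappa''$ shows that $c_\ell>0$ exactly when $\ell$ is even or $\ell=1$. It also gives $\ell(\ell-1)c_\ell\le1/(2\pi)$ and $c_L\ge L^{-4}$. Hence the even function $g(t)=\sum_{\ell\ge L}c_\ell t^\ell$ satisfies
$$
g(1)\ge L^{-4}\ge\theta,\quad 0\le Lg(t)\le tg'(t),\quad |g'(t)|\le\tfrac12|t|^{L-1},\quad (1-t^2)g''(t)\le|t|^{L-2}. \tag{A.1}
$$

For a power series $p$, let $K_p(z,z')=\|z\|\|z'\|p(t)$, where $s=\hat z$, $v=\hat z'$, and $t=s^\top v$. Differentiation gives
$$
\begin{aligned}
\nabla_zK_p&=p'(t)z'+\|z'\|\big(p(t)-tp'(t)\big)s,\\
\nabla^2_{zz'}K_p&=p'I+(p-tp')sv^\top+p''\,(v-ts)(s-tv)^\top,\\
\nabla^2_{zz}K_p&=\frac{\|z'\|}{\|z\|}\big[(p-tp')(I-ss^\top)+p''\,(v-ts)(v-ts)^\top\big].
\end{aligned}\tag{A.2}
$$
The matrices multiplying $p''$ have norm $1-t^2$.

### A.2 Gram and local gradient bounds

Call a family of at most $m$ unit vectors *incoherent* if their inner products with one another and with each $u_j$ are at most $d^{-1/3}$ in absolute value. Let $\psi_{s,\xi}(x)=\mathbf 1_{\{s^\top x>0\}}\xi^\top x$. This is the $L^2$ derivative of $\phi_z$ at $z=s$ in direction $\xi$.

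**Lemma A.1.** *There is a constant $0<\lambda<1$ such that, for every incoherent family $(s_i)$, all $\xi_j\in\mathbb R^d$, and all real $p_i$,*
$$
\operatorname{Var}\Big(\sum_j\psi_{u_j,\xi_j}+\sum_ip_i\phi_{s_i}\Big)\ge\lambda\Big(\sum_j\|\xi_j\|^2+\sum_ip_i^2\Big).
$$

*Proof.* Choose an even $J>3M+2$ with $2J^2k\rho^{J-2}\le1/4$. The variance is at least the squared norm of the Hermite component of degree $J$. Since $p_i\phi_{s_i}=\psi_{s_i,p_is_i}$, every summand has the form $\psi_{s,\xi}$.

The degree-$J$ components of $\psi_{s,\xi}$ and $\psi_{v,\xi'}$ have inner product $\xi^\top\nabla^2_{zz'}K_p(s,v)\xi'$ with $p(t)=c_Jt^J$. By (A.2), the diagonal blocks equal $c_J(JI-(J-1)ss^\top)\succeq c_JI$. The other blocks have norm at most $2c_JJ^2|s^\top v|^{J-2}$. In each row their norms sum to at most
$$
2c_JJ^2\big(k\rho^{J-2}+(m+k)d^{-(J-2)/3}\big)\le c_J/2.
$$
Take $\lambda=c_J/2$. ∎

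**Lemma A.2.** *There is a constant $0<r_0\le1/(2B)$ with the following property. If the winners have the signs $\sigma_j$, the other directions are incoherent, and $\|z-z^\star\|\le r_0$, then*
$$
\|R\|\ge\frac{\sqrt\lambda}2\,\mathcal D,\qquad
\sum_j\|\mathcal T(\hat z_j)\|^2+\sum_h\langle R,\phi_{s_h}\rangle^2\ge\frac\lambda{16}\|R\|^2.
$$

*Proof.* Put $\xi_j=z_j-z_j^\star$. The functions $\phi_{z_j}-\phi_{z_j^\star}$, $\psi_{u_j,\xi_j}$, and $\psi_{\hat z_j,\xi_j}$ are bounded in absolute value by $|\xi_j^\top x|$. They agree unless $z_j^\top x$ and $u_j^\top x$ have different signs, which has probability at most $C\|\xi_j\|$. By Cauchy–Schwarz, their $L^2$ distances are at most $C\|\xi_j\|^{5/4}$.

For small $r_0$, it follows that both
$$
R_1=\sum_j\sigma_j\psi_{u_j,\xi_j}+\sum_hq_h\phi_{s_h}
\quad\text{and}\quad
R_2=\sum_j\sigma_j\psi_{\hat z_j,\xi_j}+\sum_hq_h\phi_{s_h}
$$
lie within $\sqrt\lambda\,\mathcal D/4$ of $R$. Lemma A.1 gives $\|R_1\|\ge\sqrt\lambda\,\mathcal D$, which proves the first claim. Then $\|R-R_2\|\le\|R\|/2$, so
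$$
\tfrac12\|R\|^2\le\langle R,R_2\rangle=\sum_j\sigma_j\xi_j^\top\mathcal T(\hat z_j)+\sum_hq_h\langle R,\phi_{s_h}\rangle.
$$
Cauchy–Schwarz and the first claim give the second. ∎

### A.3 Selecting the guides

Let $e_1,\dots,e_k$ be orthonormal and orthogonal to every $u_i$, and define $y_j$ and $U$ by (8). Let $\Pi$ be the orthogonal projection in $L^2$ whose kernel is spanned by the polynomials of degree below $L$ and the functions $H_L(y_j^\top x)$.

Put $\Gamma_{il}=(y_i^\top y_l)^L$. The absolute row sums of $\Gamma-I$ are at most $k\rho^L\le1/2$. Thus $\Gamma^{-1}$ has norm at most $2$ for both the Euclidean and maximum norms. For unit $v$ and $s$, with $\beta(v)=\Gamma^{-1}\big((y_l^\top v)^L\big)_l$, we have
$$
\begin{aligned}
(I-\Pi)\phi_v&=\sum_{\ell<L}\hat c_\ell H_\ell(v^\top x)+\hat c_L\sum_i\beta_i(v)H_L(y_i^\top x),\\
\langle\Pi\phi_v,\phi_s\rangle&=g(v^\top s)-c_L\sum_i\beta_i(v)(y_i^\top s)^L.
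\end{aligned}\tag{A.3}
$$
The next lemma implements $\Pi$ with a subset of the random features. In it, $s_i$ means $s_i(0)$, and $P_V,P_U$ denote orthogonal projections.

**Lemma A.3.** *There is a sequence $\varepsilon_d\to0$ such that the following holds with probability $1-o(1)$. The initial directions are incoherent, with $d^{-1/3}/2$ in place of $d^{-1/3}$. For every assignment $\pi$, there are vectors $e_j$ as above with $\|e_j-s_{\pi(j)}\|\le\varepsilon_d$, and a set $\mathcal G$ of at most $Cd^{L+1/4}$ nonwinners, such that $V=\operatorname{span}\{\phi_{s_h}:h\in\mathcal G\}$ satisfies*
$$
\|(I-P_V)1\|\le\varepsilon_d,\qquad \|(I-P_V)\phi_v-\Pi\phi_v\|\le\varepsilon_d\|v\|\quad(v\in U). \tag{A.4}
$$

*Proof.* Write $s_i=\hat\omega_i$ for independent $\omega_i\sim\mathcal N(0,I_d)$. Fix an orthonormal basis of the teacher span. Let $\mathcal E$ be the event that all $\|\omega_i\|\ge\sqrt d/2$ and that each $s_i$ has absolute inner product at most $d^{-1/2}\log d$ with this basis and with every other $s_l$. Gaussian concentration and $m\le d^M$ give $\Pr(\mathcal E)=1-o(1)$.

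Obtain the $e_j$ by continuing Gram–Schmidt from the teacher basis through $s_{\pi(1)},\dots,s_{\pi(k)}$. On $\mathcal E$, the incoherence claim holds, and for every $\pi$,
$$
\|e_j-s_{\pi(j)}\|\le Cd^{-1/2}\log d,\qquad \|P_Us_h\|\le Cd^{-1/2}\log d. \tag{A.5}
$$

*Candidate sets.* Fix $\pi$ and condition only on the winners' vectors $\omega_{\pi(j)}$. Put $\alpha=1/(4k)$ and $Q_0=0$. For $j\ge1$, let $Q_j$ project onto $U\cap y_j^\perp$. Define tube $j$ by $\|Q_j\omega\|\le d^{-\alpha}$, so tube $0$ is the whole space. Since $Q_j$ has rank at most $2k-1$, each tube has probability at least $cd^{\alpha-1/2}$.

Split the nonwinners into $\lfloor d^{1/4}\rfloor$ batches. Split each batch into parts $0,\dots,k$ of size at least $cd^{L+3/4}$. From part $j$, select the first $n_j$ neurons in tube $j$, where
$$
n_0=d^{L-1},\qquad n_j=\lceil d^{L+\alpha}\rceil\quad(j\ge1).
$$
The expected number available is at least $cd^{L+\alpha+1/4}$, so a given batch has enough with probability $1-o(1)$. Given the selected indices, their vectors are independent Gaussians conditioned on the corresponding tubes.

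*What the span contains.* Let $\Psi(t)=\mathbb E[t+\xi]_+$ for $\xi\sim\mathcal N(0,1)$. Every derivative $\Psi^{(\ell)}$, $\ell\ge0$, is Lipschitz, and $\Psi^{(\ell)}(0)=\sqrt{\ell!}\,\hat c_\ell$. Suppose that $\omega$ has the law of tube $j$ and that $v$ is a unit vector with $Q_jv=0$. The component $(I-Q_j)\omega$ is still standard Gaussian and independent of $Q_j\omega$. With $\varrho=\|(I-Q_j)x\|$, Gaussian integration by parts along $v$ gives
$$
d^{(\ell-1)/2}\,\mathbb E_\omega\big[H_\ell(v^\top\omega)\phi_\omega(x)\big]
=\frac{(v^\top x)^\ell}{\sqrt{\ell!}}\Big(\frac{\varrho}{\sqrt d}\Big)^{1-\ell}\mathbb E_\omega\Psi^{(\ell)}\Big(\frac{x^\top Q_j\omega}{\varrho}\Big). \tag{A.6}
$$
The variable $\varrho^2$ is chi-squared with at least $d-2k$ degrees of freedom. Hence every fixed power of $\varrho/\sqrt d$ tends to $1$ in every fixed $L^p$. Also $|x^\top Q_j\omega|\le\|Q_jx\|$, which has bounded moments. The right side of (A.6) is therefore within $o(1)$ of $\hat c_\ell(v^\top x)^\ell$ in $L^2$.

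Replace the expectation on the left by the average over the $n_j$ selected neurons. The result lies in their span, and its expected squared $L^2$ error is at most
$$
d^{\ell-1}\,\mathbb E\big[H_\ell(v^\top\omega)^2\|\omega\|^2\big]/n_j\le Cd^\ell/n_j.
$$
We apply this in two cases, in both of which the error tends to zero:

1. We take $j\ge1$, $\ell=L$, and $v=y_j$.
2. We take $j=0$ and $\ell\le L-2$ with $c_\ell>0$. Here $v$ ranges over a finite set of unit vectors whose $\ell$th powers span the homogeneous polynomials of degree $\ell$ on $U$. This set is fixed in $\mathbb R^{\dim U}$ and transported to $U$ by an isometry.

By (A.3), the function $(I-\Pi)\phi_v$, for any unit $v\in U$, is a combination of these finitely many monomials with bounded coefficients. The same is true of the constant $1$. By Markov's inequality, each batch therefore has probability at least $1/2$ of producing a span $V$ with
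$$
\|(I-P_V)1\|+\sup_{v\in U,\ \|v\|=1}\|(I-P_V)(I-\Pi)\phi_v\|=o(1), \tag{A.7}
$$
where the bound is deterministic and independent of $\pi$. The batches are independent. The probability that some assignment has no successful batch is at most $m^k2^{-\lfloor d^{1/4}\rfloor}=o(1)$. Let $\mathcal G$ be the selection from a successful batch.

*What the span misses.* Work on $\mathcal E$, and let $v\in U$ be a unit vector. By (A.3),
$$
\langle\Pi\phi_v,\phi_s\rangle=c_LS_v(P_Us)+O(\|P_Us\|^{L+2}),\qquad
S_v(y)=(v^\top y)^L-\sum_i\beta_i(v)(y_i^\top y)^L.
$$
The homogeneous polynomial $S_v$ vanishes on every line $\mathbb Ry_j$, by the definition of $\beta(v)$. For a guide from tube $j\ge1$, the point $P_Us_h$ is within $2d^{-\alpha-1/2}$ of that line. The mean value theorem and (A.5) give
$$
\sum_{h\in\mathcal G}\langle\Pi\phi_v,\phi_{s_h}\rangle^2
\le C(\log d)^{2L+4}\big[n_0d^{-L}+n_1(d^{-L-2\alpha}+d^{-L-2})\big]=o(1).
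$$
The guides' Gram matrix is at least $\lambda I$ by Lemma A.1. Hence $\|P_V\Pi\phi_v\|^2$ is at most $\lambda^{-1}$ times this sum. Finally,
$$
(I-P_V)\phi_v-\Pi\phi_v=(I-P_V)(I-\Pi)\phi_v-P_V\Pi\phi_v.
$$
Together with (A.7) and homogeneity, this proves (A.4). ∎

## B Limiting dynamics of the winners

If the guides implemented $\Pi$ exactly, winner $j$ would follow the field
$$
F_j(z)=\sigma_j\,\mathbb E\Big[\Pi\Big(f_\star-\sum_i\sigma_i\phi_{z_i}\Big)(x)\,\mathbf 1_{\{z_j^\top x>0\}}\,x\Big]. \tag{B.1}
$$
We show that this system reaches the assigned representation, even with small errors. Primes on trajectories denote derivatives in its time $\tau$. All trajectories are absolutely continuous, and differential inequalities hold almost everywhere.

For $\cos3\theta\le t\le1$, (A.1) gives $g(t)\ge g(1)-9\theta^2/4$. Since $\theta\le\min\{g(1),1/256\}$, we obtain
$$
g(t)\ge0.99\,g(1),\qquad g'(t)\ge3g(1),\qquad g(t)-tg'(t)\le-2g(1). \tag{B.2}
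$$

### B.1 Steering a small neuron

**Lemma B.1.** *There are constants $\varepsilon_1,c,C_1>0$ with the following property. Suppose that a path $z(\tau)\in\mathbb R^d\setminus\{0\}$ satisfies*
$$
\|\hat z(0)-e_j\|\le\varepsilon_1,\qquad
\big\|z'-\sigma_j\mathbb E[(\Pi f_\star)\mathbf 1_{\{z^\top x>0\}}x]\big\|\le\varepsilon_1.
$$
*Then $\|z(\tau)\|\ge c\|z(0)\|$ throughout, and $\angle(z(\tau),u_j)<3\theta$ whenever $\tau\ge C_1\|z(0)\|$.*

*Proof.* By (A.3), $\langle\Pi f_\star,\phi_s\rangle$ is the function $\Phi$ in (9), with $\beta=\sum_lb_l\beta(u_l)$. We have $(\Gamma\beta)_i=\sin^L\!\theta\sum_lb_l(u_i^\top u_l)^L$. Thus $|\beta_i/\sin^L\!\theta-b_i|\le4kB\rho^L\le1/(2B)$, and
$$
\tfrac12\le\beta_i/(b_i\sin^L\!\theta)\le2. \tag{B.3}
$$

*The field on a cone.* Write vectors as $Xe_j+Yu_j+W$ with $W\perp e_j,u_j$, and define
$$
\mathcal K=\{\|W\|\le\theta Y,\ X\ge-\theta Y\}.
$$
Let $s\in\mathcal K$ be a unit vector. In the Euclidean gradient $\sigma_j\nabla\Phi(s)$ of (9), the terms with index $j$ are $Au_j-\tilde Ay_j$, where
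$$
A=|b_j|g'(Y)\ge0,\qquad \tilde A=Lc_L|\beta_j|(y_j^\top s)^{L-1}.
$$
For $i\ne j$, both $|u_i^\top s|$ and $|y_i^\top s|$ are at most $\bar\rho Y$. The series for $g$ gives $g'(\bar\rho Y)\le\bar\rho^{L-1}g'(Y)$ and $Lc_LY^{L-1}\le g'(Y)$. By (B.3) and (4), the terms with $i\ne j$ have total norm at most $3kB^2\bar\rho^{L-1}A\le\theta A/10$. Since $y_j^\top s\ge-2\theta Y$, the negative part of $\tilde A$ is also at most $\theta A/10$. Therefore
$$
\big\|\sigma_j\nabla\Phi(s)-\big(Au_j-[\tilde A]_+y_j\big)\big\|\le\theta A/5. \tag{B.4}
$$

Either $Y\ge1/4$ or $y_j^\top s\ge1/2$. Hence $A+[\tilde A]_+\sin\theta$ is bounded below by a positive constant. Also $[\tilde A]_+\le C[X]_+$. Finally, $\nabla\Phi$ has a modulus of continuity on the sphere that is independent of $d$, because $g'$ is uniformly continuous on $[-1,1]$.

These facts and (B.4) give constants $a_0,\varepsilon_2>0$ with the following property. If a unit vector $s$ is within $\varepsilon_2$ of $\mathcal K$ and $\|v-\sigma_j\nabla\Phi(s)\|\le\varepsilon_2$, then the components of $v$ satisfy
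$$
v_Y\ge a_0,\qquad \|v_W\|\le\theta v_Y,\qquad v_X\le\theta v_Y,\qquad v_X\ge-\theta v_Y\ \text{ if }e_j^\top s\le0. \tag{B.5}
$$

*Following the cone.* Let $s=\hat z$ and use the clock $d\nu=d\tau/\|z\|$. The expectation in the hypothesis is the gradient of $\|z\|\Phi(\hat z)$. Thus, for some $v$ within $\varepsilon_1$ of $\sigma_j\nabla\Phi(s)$,
$$
\frac{ds}{d\nu}=(I-ss^\top)v,\qquad \Big|\frac{d\log\|z\|}{d\nu}-\sigma_j\Phi(s)\Big|\le\varepsilon_1. \tag{B.6}
$$
The vector $p=s\exp\int_0^\nu s^\top v$ has direction $s$ and satisfies $dp/d\nu=\|p\|v$. Let $X,Y,W$ now denote its components, and put $\Delta=Y-Y(0)$. Initially, $|X-1|$, $|Y|$, and $\|W\|$ are at most $\varepsilon_1$.

As long as $s$ stays within $\varepsilon_2$ of $\mathcal K$, integration of (B.5) shows that $\Delta$ increases and
$$
\|W-W(0)\|\le\theta\Delta,\qquad -\theta\Delta\le X\le1+\theta\Delta. \tag{B.7}
$$
In particular, $p$ is within $2\varepsilon_1$ of $\mathcal K$. Since $v$ is bounded and $v_Y\ge a_0$, we also have $\|p-p(0)\|\le C\Delta$. For small $\varepsilon_1$, this gives
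$$
\|p\|\ge\max\{\Delta-\varepsilon_1,\,1-C\Delta\}\ge c.
$$
So $s$ is within $2\varepsilon_1/c<\varepsilon_2$ of $\mathcal K$, and these estimates hold along the whole path.

It follows that $dY/d\nu\ge ca_0$. Thus $Y\ge2/\theta$ once $\nu$ exceeds a constant $\nu_\star$. From then on, (B.7) gives
$$
\tan\angle(z,u_j)\le\frac{|X|+\|W\|}Y\le2\theta+\frac{(1+3\varepsilon_1)\theta}2<3\theta.
$$
For $\nu\le\nu_\star$, (B.6) keeps $\|z\|$ within a constant factor of $\|z(0)\|$. This period therefore lasts at most $C_1\|z(0)\|$ in time $\tau$. Afterward, $|y_i^\top s|\le\bar\rho$ for all $i$, and $|u_i^\top s|\le\bar\rho$ for $i\ne j$. By (B.2) and (4),
$$
\sigma_j\Phi(s)\ge0.99\,g(1)/B-kB\bar\rho^L\ge g(1)/(2B).
$$
For small $\varepsilon_1$, the norm is then increasing. ∎

### B.2 Growth near the assigned teachers

Let $\mathcal C$ be the set of $z=(z_1,\dots,z_k)$ with $\angle(z_j,u_j)\le3\theta$ and $0<\|z_j\|\le2|b_j|$ for all $j$. Write $v^\perp=(I-P_U)v$ and $Z=\sum_i\|z_i^\perp\|$. We track $Z$ because (A.4) applies only to directions in $U$. With $t_j=u_j^\top\hat z_j$, define
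$$
F_j^0=|b_j|\big[g'(t_j)u_j+(g(t_j)-t_jg'(t_j))\hat z_j\big]-g(1)z_j.
$$

**Lemma B.2.** *On $\mathcal C$,*
$$
\|F_j-F_j^0\|\le\theta g(1)|b_j|,\qquad
\sum_j(z_j-z_j^\star)^\top F_j\le-\frac{g(1)}5\|z-z^\star\|^2,\qquad
(z_j^\perp)^\top F_j\le Z\|z_j^\perp\|.
$$

*Proof.* By (A.3), $\langle\Pi\phi_z,\phi_{z'}\rangle=K_g(z,z')-\tilde K(z,z')$, where
$$
\tilde K(z,z')=c_L\,\mathbf h(z)^\top\Gamma^{-1}\mathbf h(z'),\qquad \mathbf h_l(z)=\|z\|(y_l^\top\hat z)^L.
$$
Writing $\nabla_1$ for the gradient in the first argument, we have
$$
F_j=\sigma_j\sum_i\sigma_i\big[\nabla_1(K_g-\tilde K)(z_j,z_i^\star)-\nabla_1(K_g-\tilde K)(z_j,z_i)\big].
$$
The $K_g$ term with $i=j$ is $F_j^0$. Call the remainder $F_j^1$.

Unit vectors in different cones have absolute inner product at most $\bar\rho$. There, (A.1) and (A.2) bound the mixed Hessian of $K_g$ by $2\bar\rho^{L-2}$. In every cone, $|y_l^\top\hat z|\le4\theta$, so
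$$
\nabla\mathbf h_l(z)=L(y_l^\top\hat z)^{L-1}y_l-(L-1)(y_l^\top\hat z)^L\hat z
$$
has norm at most $L(4\theta)^{L-1}$. The mixed Hessian of $\tilde K$ is thus at most $2kc_LL^2(4\theta)^{2L-2}\le k\bar\rho^{L-2}$. Each cone is convex, so
$$
\|F_j^1\|\le3k\bar\rho^{L-2}\sum_i\|z_i-z_i^\star\|.
$$
Since $\|z_i-z_i^\star\|\le3B$, condition (4) gives the first claim. It also gives $\|F^1\|\le\theta g(1)\|z-z^\star\|$.

For the second claim, abbreviate $q=\|z_j\|$, $b=|b_j|$, and $t=t_j$. Then $\|z_j-z_j^\star\|^2=(q-bt)^2+b^2(1-t^2)$, and
$$
-(z_j-z_j^\star)^\top F_j^0=g(1)(q-bt)^2+g'(t)b^2(1-t^2)+b(q-bt)\big(tg(1)-g(t)\big).
$$
We have $0\le tg(1)-g(t)\le(1-t)/2\le\frac32\theta\sqrt{1-t^2}$. So the last term has absolute value at most $\frac34\theta\|z_j-z_j^\star\|^2$. By (B.2) and $\theta\le g(1)$, the whole expression is at least $\frac14g(1)\|z_j-z_j^\star\|^2$. The bound on $F^1$ completes the second claim.

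Finally, $u_i$, $y_i$, and $z_i^\star$ lie in $U$. The gradient formulas give
$$
(F_j^1)^\perp=\zeta_j(\hat z_j)^\perp-\sigma_j\sum_{i\ne j}\sigma_ig'(\hat z_i^\top\hat z_j)z_i^\perp,
\qquad |\zeta_j|\le9k^2B\bar\rho^{L-2}\le\theta g(1)|b_j|.
$$
By (B.2), $(F_j^0)^\perp+\zeta_j(\hat z_j)^\perp$ is a nonpositive multiple of $z_j^\perp$. The remaining sum has norm at most $Z$. ∎

### B.3 Convergence under small errors

**Proposition B.3.** *For every $r>0$, there are $T,\varepsilon>0$, independent of $d$, with the following property. Suppose that the $z_j$ are nonzero on $[0,T']$, where $T'\le T$, and that*
$$
\|z_j(0)\|\le\varepsilon,\qquad \|\hat z_j(0)-e_j\|\le\varepsilon,\qquad \|z_j'-F_j(z)\|\le\varepsilon+Z.
$$
*Then $c\|z_j(0)\|\le\|z_j(\tau)\|\le2|b_j|$ on $[0,T']$. If $T'=T$, then $\|z(T)-z^\star\|\le r$.*

*Proof.* Choose $T>1$ with $3B\sqrt k\,e^{-g(1)(T-1)/5}\le r/2$. We then take $\varepsilon$ small, with $\tau_1=C_1\varepsilon\le1$.

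Since $\|F_j\|\le\|f_\star\|+\sum_i\|z_i\|$, Gronwall's inequality gives $\sum_i\|z_i\|\le C\varepsilon$ up to time $\tau_1$. On this interval, each $z_j$ satisfies the hypotheses of Lemma B.1. This proves the norm bounds there and places $z(\tau_1)$ in the interior of $\mathcal C$.

While $z$ remains in $\mathcal C$, the third claim of Lemma B.2 gives $Z'\le2kZ+k\varepsilon$. The error $\varepsilon+Z$ is thus at most $\tilde\varepsilon=C\varepsilon e^{2kT}$. Choose $\varepsilon$ so that $\tilde\varepsilon\le\theta g(1)/B$. By the first claim of Lemma B.2,
$$
\|z_j\|\,t_j'\ge|b_j|g'(t_j)(1-t_j^2)-2\theta g(1)|b_j|\sqrt{1-t_j^2},
$$
$$
\big|\,\|z_j\|'-|b_j|g(t_j)+g(1)\|z_j\|\,\big|\le2\theta g(1)|b_j|.
$$
By (B.2), the angle decreases whenever it lies in $[2\theta,3\theta]$. The norm increases below $|b_j|/2$ and decreases above $3|b_j|/2$. Hence $z$ stays in $\mathcal C$, and the norm bounds persist.

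The second claim of Lemma B.2 now gives
$$
\|z-z^\star\|'\le-\tfrac15g(1)\|z-z^\star\|+\sqrt k\,\tilde\varepsilon.
$$
Reducing $\varepsilon$ until $5\sqrt k\,\tilde\varepsilon/g(1)\le r/2$ completes the proof. ∎

## C Finite imbalance and gradient descent

### C.1 Convergence of approximate flows

One statement will cover both continuous and discrete training. Work on the event of Lemma A.3. Lemma A.1, applied to all initial directions, and (5) give $|q_i(0)|\le\varepsilon_0/\sqrt\lambda$. We take $\varepsilon_0\le\sqrt\lambda$, so that $\Lambda\ge m\ge d^5$. Also $\|z_j(0)\|\ge1/\Lambda$. Define
$$
\mathcal R=\big\{\Theta:\ |a_i|\le\Lambda^3,\quad \Lambda^{-3}\le\|w_i\|\le\Lambda^3,\quad \sigma_ja_{\pi(j)}\ge1\ \text{ for all }i,j\big\}.
$$
An *approximate flow* is a locally Lipschitz path that starts in the gauge (6) and, until it first leaves $\mathcal R$, satisfies
$$
\|\dot\Theta+\nabla\mathcal L(\Theta)\|\le\Lambda^{-10}\mathcal D(\Theta)\quad\text{almost everywhere}. \tag{C.1}
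$$

**Theorem C.1.** *For a sufficiently small constant $\varepsilon_0$ and all large $d$, every approximate flow stays in the interior of $\mathcal R$ and satisfies $\mathcal D(\Theta(t))\le Ce^{-c\Lambda t}$.*

*Proof.* Put $r=r_0\sqrt\lambda/(12\sqrt k)$, and take $T,\varepsilon$ from Proposition B.3. We choose $\varepsilon_0$ after these constants and $d$ last. Stop the path when it reaches the boundary of $\mathcal R$ or when equality first occurs in one of
$$
|\delta_i-\delta_i(0)|\le1,\qquad \|s_h-s_h(0)\|\le\Lambda^{-3/2},\qquad \|z_j\|\le3B,\qquad \|R\|\le kB+2. \tag{C.2}
$$
All estimates below hold up to this stopping time, which we will show is infinite.

The directions $s_h$ remain incoherent. The function $\sum_hq_h\phi_{s_h}=R+f_\star-\sum_j\sigma_j\phi_{z_j}$ has bounded norm, so Lemma A.1 gives $\mathcal D\le C$. Consequently, $\mu_h$ is within a factor $2$ of $|\delta_h(0)|$, and $\|w_h\|^2\ge\Lambda/2$.

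For a winner with weights $(a,w)$, exact gradient flow gives $\dot z_j=-\sigma_j(a^2I+ww^\top)\mathcal T(\hat z_j)$. Since $\|w\|^2\le9B^2/(\Lambda^3-1)$, this matrix is within $2$ of $\Lambda^3I$. On $\mathcal R$, the maps from $(a_i,w_i)$ to $q_i,s_i,\delta_i,z_j$ have derivatives of norm at most $C\Lambda^3$. Thus (2) and (C.1) yield
$$
\begin{aligned}
\dot z_j&=-\sigma_j\Lambda^3\mathcal T(\hat z_j)+O(1),&
\dot q_h&=-\mu_h\langle R,\phi_{s_h}\rangle+O(\Lambda^{-7}\mathcal D),\\
\|\dot s_h\|&\le2\mathcal D\|R\|/\Lambda+C\Lambda^{-7}\mathcal D,&
|\dot\delta_i|&\le C\Lambda^{-7}\mathcal D,
\end{aligned}\tag{C.3}
$$
and
$$
\dot{\mathcal L}\le-\tfrac12\|\nabla\mathcal L\|^2+\tfrac12\Lambda^{-20}\mathcal D^2. \tag{C.4}
$$
Set $t_0=\Lambda^{-9/2}$ and $t_1=t_0+T\Lambda^{-3}$.

*The guides relax.* Write $\phi_h^0=\phi_{s_h(0)}$. In $\dot R$, the winners contribute $O(\Lambda^3)$. The rotations of the nonwinners and the coefficients of those outside $\mathcal G$ contribute $O(m\Lambda)$. In the guides' coefficient terms, replacing $\phi_{s_h}$ by $\phi_h^0$ costs at most $Cm\Lambda^5\Lambda^{-3/2}\le C\Lambda^{9/2}$. Hence
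$$
\frac d{dt}P_VR=-\sum_{h\in\mathcal G}\mu_h\langle P_VR,\phi_h^0\rangle\phi_h^0+O(\Lambda^{9/2}).
$$
The Gram bound of Lemma A.1 gives $\sum_{h\in\mathcal G}\langle F,\phi_h^0\rangle^2\ge\lambda\|F\|^2$ for $F\in V$. Therefore
$$
\|P_VR(t)\|\le Ce^{-\lambda\Lambda^5t/2}+C\Lambda^{-1/2}=o(1)\qquad(t\ge t_0). \tag{C.5}
$$
During $[0,t_0]$, winner $j$ moves by at most $C\Lambda^{-3/2}\le C\Lambda^{-1/2}\|z_j(0)\|$. So $z(t_0)$ satisfies the initial conditions of Proposition B.3.

*The winners learn.* For $t\le t_1$, write
$$
R=\sum_j\sigma_j\phi_{z_j}-f_\star+\Big(f_0-\sum_j\sigma_j\phi_{z_j(0)}\Big)+\sum_h(q_h-q_h(0))\phi_h^0+\sum_hq_h(\phi_{s_h}-\phi_h^0).
$$
Apply $I-P_V$ and consider the terms in turn.

- The term in large parentheses contributes at most $C\varepsilon_0+\varepsilon_d$, by (5) and (A.4).
- In the next sum the guides are annihilated, and the other neurons contribute at most $Cm\Lambda t_1=o(1)$.
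- The last sum has norm at most $Cm\Lambda^{-3/2}=o(1)$.
- For the first two terms, apply (A.4) to $u_j$ and $P_Uz_j$. Replacing $P_Uz_j$ by $z_j$ costs at most $\|z_j^\perp\|$, because a difference of two orthogonal projections has norm at most $1$.

Together with (C.5), these bounds give
$$
\Big\|R-\Pi\Big(\sum_j\sigma_j\phi_{z_j}-f_\star\Big)\Big\|\le Z+C\varepsilon_0+o(1)\qquad(t_0\le t\le t_1). \tag{C.6}
$$
In the time $\tau=\Lambda^3(t-t_0)$, equations (C.3) and (C.6) imply $\|z_j'-F_j(z)\|\le\varepsilon+Z$, once $\varepsilon_0$ is small and $d$ is large. Proposition B.3 then gives $c/\Lambda\le\|z_j\|\le2B$.

The path cannot stop by time $t_1$. Integrating (C.3) and (C.4) shows that each $\delta_i$ and $s_h$ changes by $o(\Lambda^{-2})$, and that the loss increases by at most $o(1)$. Since $\|R(0)\|\le kB+1$, every inequality in (C.2) is strict. Moreover, $a_i^2+\|w_i\|^2\le2\Lambda^5$ for all neurons. A winner has $a^2\ge\Lambda^3-1$ and $\|w\|=\|z_j\|/|a|\ge c\Lambda^{-5/2}$. So the path also remains in the interior of $\mathcal R$.

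Proposition B.3 and (C.6), together with $Z\le\sqrt k\|z-z^\star\|$, now give
$$
\|z(t_1)-z^\star\|\le r,\qquad \|R(t_1)\|\le3\sqrt k\,r. \tag{C.7}
$$

*The other coefficients vanish.* After $t_1$, also stop if $\|z-z^\star\|=r_0$. Lemma A.2 gives
$$
\|\nabla\mathcal L\|^2=\sum_i\Big(\|w_i\|^2\langle R,\phi_{s_i}\rangle^2+a_i^2\|\mathcal T(s_i)\|^2\Big)\ge\frac{\lambda\Lambda}{16}\mathcal L,
\qquad \mathcal D^2\le\frac8\lambda\mathcal L.
$$
By (C.4), $\dot{\mathcal L}\le-\lambda\Lambda\mathcal L/64$. Using (C.7) and the definition of $r$, we obtain
$$
\mathcal D(\Theta(t))\le\frac2{\sqrt\lambda}\|R(t)\|\le\frac{r_0}2e^{-\lambda\Lambda(t-t_1)/128}.
$$
Thus $\|z-z^\star\|\le r_0/2$. Integrating (C.3) shows that all further changes in $s_h$ and $\delta_i$ are $O(\Lambda^{-2})$. As before, no stopping condition can be reached. Since $\Lambda t_1\le1$ and $\mathcal D\le C$ on $[0,t_1]$, the stated bound holds for all $t\ge0$. ∎

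*Proof of Theorem 3.1 and Corollary 3.2.* By (A.2) with $p=\kappa$, the gradient of $\mathcal L$ is locally Lipschitz wherever all $w_i\ne0$. Gradient flow therefore exists uniquely while it stays in the compact set $\mathcal R$. It is an approximate flow, so Lemma A.3 and Theorem C.1 prove the theorem.

If $q_i(0)=1/m$, then $\|f_0\|\le1$. Incoherence and $|\kappa(t)-\kappa(0)|\le|t|/2$ give $\operatorname{Var}f_0\le1/m+d^{-1/3}$, so these coefficients are admissible. For two assignments with the same winners, the gauges (6) differ only on their guide sets. These contain at most $Cd^{L+1/4}\le Cd^{-3/4}m$ neurons. ∎

### C.2 Sampling and discretization

We use two standard results.

- If membership in a class of sets with $p$ real parameters is decided by $t$ arithmetic operations and comparisons, the class has VC dimension $O(pt)$ (Goldberg and Jerrum, 1995).
- If the subgraphs of a function class have VC dimension $v$ and the class has envelope $\bar F$, then the expected supremum of the deviation of an $N$-sample mean from its expectation is at most $C\|\bar F\|\sqrt{v/N}$ (van der Vaart and Wellner, 1996, Theorems 2.6.7 and 2.14.1).

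*Proof of Theorem 3.3.* Consider the functions $F(x)\mathbf 1_{\{s^\top x>0\}}x_l$. Here $s$ is a unit vector, and $F$ is a bias-free ReLU network with at most $m+k$ neurons that satisfies $|F(x)|\le\|x\|$ everywhere. For each coordinate $l$, the subgraphs of this class have VC dimension $O(m^2d^2)$. The envelope $\|x\|^2$ has $L^2$ norm at most $2d$. Sum the expected deviations over $l$ and apply Markov's inequality. With probability at least $1-C/d$,
$$
\sup_{F,s}\big\|(\widehat{\mathbb E}-\mathbb E)[F(x)\mathbf 1_{\{s^\top x>0\}}x]\big\|\le md^4/\sqrt N.
$$
This event does not depend on the assignment or the gauge.

On $\mathcal R$ we have $|R(x)|\le\sqrt m\,\mathcal D\|x\|$. The empirical gradient $\widehat\nabla\mathcal L$ therefore satisfies
$$
\|\widehat\nabla\mathcal L-\nabla\mathcal L\|\le\sqrt{2m}\,\Lambda^3\cdot\sqrt m\,\mathcal D\cdot\frac{md^4}{\sqrt N}\le2\Lambda^{-11}\mathcal D. \tag{C.8}
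$$
Also $\|R\|\le\sqrt m\,\mathcal D$, so $\|\nabla\mathcal L\|\le2\Lambda^4\mathcal D$. Formula (A.2) with $p=\kappa$ bounds the Hessian of $\mathcal L$ on $\mathcal R$ by $Cm\Lambda^{12}\le C\Lambda^{13}$.

Interpolate the iterates linearly, with $\Theta(n\eta)=\Theta_n$. Consider a time $t$ in step $n$ before the interpolation leaves $\mathcal R$. Then $\|\Theta(t)-\Theta_n\|\le3\eta\Lambda^4\mathcal D(\Theta_n)$. The function $\mathcal D$ is $C\Lambda^3$-Lipschitz along this segment, so $\mathcal D(\Theta(t))\ge\mathcal D(\Theta_n)/2$. By (C.8) and $\eta\le\Lambda^{-28}$,
$$
\|\dot\Theta(t)+\nabla\mathcal L(\Theta(t))\|\le\big(2\Lambda^{-11}+C\eta\Lambda^{17}\big)\mathcal D(\Theta_n)\le\Lambda^{-10}\mathcal D(\Theta(t)).
$$
The interpolation is an approximate flow, and Theorem C.1 applies. For population gradient descent, the sampling term is absent. ∎

### C.3 Guides chosen from an approximate teacher

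*Proof of Proposition 3.4.* Construct $U$, $\Pi$, the guides, and the fields $F_j$ from $f^\circ$. With probability $1-o(1)$, the initial directions satisfy the incoherence bound of Lemma A.3 for both teachers. Keep $R$ and $\mathcal D$ defined by $f_\star$.

Since $\|f_\star-f^\circ\|\le\varepsilon_0$, estimate (C.6) holds with $f^\circ$ inside $\Pi$. Proposition B.3 then brings $z(t_1)$ within $r$ of $(|b_j^\circ|u_j^\circ)_j$. Hence $\|z(t_1)-z^\star\|\le r+\varepsilon_0<r_0$, and (C.6) still gives $\|R(t_1)\|\le3\sqrt k\,r$. The last part of the proof of Theorem C.1 and the argument in Appendix C.2 use only the true teacher, so they apply unchanged. ∎
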